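# Sharp Gap Exponents Beyond 1/N in Average-Reward Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a policy can approach the linear programming (LP) bound in an average-reward weakly-coupled Markov decision process with $N$ identical arms and $K$ budgets. Under non-degeneracy and local stability, Hong, Zhang, Xie, Chen and Wang come within $O(1/N)$, whereas restless bandits admit an exponentially small gap. We describe what lies between these rates when transition probabilities are positive. The cost differences among LP-optimal actions generate a group, to which we attach a rational exponent $\kappa\ge1$. For almost every budget vector, $1/N$ is the true order exactly when $\kappa=1$, and its worst-case constant grows as $\sqrt K$. For algebraic or generic data, a lattice-rounding policy has gap $N^{-\kappa+o(1)}$, and no policy has a better exponent unless an explicit arithmetic coincidence occurs. Every rational exponent $\kappa\ge1$ arises with two states, and attaining it can require abandoning local linearity. Finally, for algebraic data, we give a necessary and sufficient condition for an exponentially small gap, with a polynomial lower bound whenever it fails.

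## I. Introduction

### A. Motivation

In a weakly-coupled Markov decision process (WCMDP) [2], [3], $N$ arms evolve independently but draw on common budgets at every step. Policies are usually evaluated against an LP relaxation. We call the shortfall from the LP value the *LP gap*. It bounds the optimality gap from above.

An $O(1/\sqrt N)$ LP gap is attainable under mild conditions [4]. For restless bandits (RBs), which have two actions and one budget with unit costs, non-degeneracy and stability make the gap exponentially small [5], [6]. Hong, Zhang, Xie, Chen and Wang [1] carried these conditions over to general WCMDPs. Their two-set policy rounds an affine function of the empirical state distribution and has LP gap $O(1/N)$. The leading term of that bound is rounding error.

It is elementary that a fractional budget can cost $1/N$. One might therefore expect only two regimes: exponential when rounding is exact, and $1/N$ otherwise. This paper shows that there are infinitely many.

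- We characterize when $1/N$ is tight and find the order of its worst-case constant (Theorem 1).
- We prove matching upper and lower bounds $N^{-\kappa+o(1)}$ (Theorem 2). For generic costs,
$$\kappa=1+\frac{\text{dimension of the set of LP optima}}{\text{number of budgets tight at every optimum}}.$$
- We quantify the loss from staying near a Lipschitz rule. In particular, the *true* optimality gap of the two-set policy can be $\Theta(1/N)$ while another policy attains $N^{-\kappa+o(1)}$ (Theorem 3).
- We characterize when the exponential rate of RBs extends to WCMDPs (Theorem 4).

The case $\kappa>1$ requires irrational costs and a non-unique LP optimum. Non-uniqueness is natural when the reward is the amount of budget spent, as in throughput or advertising-revenue maximization. It is explicitly allowed in [1].

### B. Technical insight

Moving one arm between two LP-optimal actions changes the spending by a fixed vector. We call this move a *swap*. By LP duality, swaps are free, and only unspent budget is penalized. With $D$ kinds of swaps, each used up to $Q$ times, there are about $Q^D$ spending vectors in a $p$-dimensional box of side about $Q$, where $p$ counts the binding budgets. If these vectors are evenly spread, the budgets can be filled to within $Q^{1-D/p}$. Local stability absorbs a perturbation of a small constant fraction of the arms, so $Q$ can be proportional to $N$.

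For the lower bound, we must rule out steering the system toward state counts that happen to round well. The randomness of a single arm is enough. If two neighboring count vectors both rounded well, subtracting their allocations would approximate a fixed cost difference too accurately by swaps.

An exponential gap needs budgets that are filled exactly. A budget with irrational costs then splits into several rational equations. These equations induce their own mean dynamics, which can be unstable even when the condition of [1] holds.

### C. Additional related work

For finite horizons, Gast, Gaujal and Yan [7] obtain $O(1/N)$ under non-degeneracy, and an exponential rate when perfect rounding is also possible. Necessary conditions for fast rates in RBs appear in [5] and [6]. The latter shows that noise along an unstable mode forces a loss, an idea we use in Theorem 4. Fu, Moran and Niño-Mora [8] prove exponential convergence in probability at a fixed tolerance, which does not determine the expected gap. To our knowledge, polynomial rates faster than $1/N$ have not previously been identified for this model.

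Several ingredients are borrowed. The affine target is from [1], and the steering subroutine is a version of Yan's align-and-steer rule [9]; see also [10]. Choosing actions by a one-step Lagrangian program goes back to [2], [3]. The group of swaps is in the spirit of Gomory's group relaxation [11]. The exponent $\kappa$ is the generalized Dirichlet exponent of transcendence theory [12], whose link to density through Schmidt's theorem is classical. We prove the Diophantine estimates in the form needed and claim no novelty for them.

## II. Problem formulation

The arms share a finite state space $\mathbb S$, a finite action set $\mathbb A\ni0$, a kernel $P$, and a reward $r$ with $|r|\le r_{\max}$. Given their states and actions, they move independently. Budget $k\in[K]$ has costs $c_k(s,a)\in[0,1]$ with $c_k(s,0)=0$, and a level $\alpha_k\in(0,1)$. At each step, the total type-$k$ cost may not exceed $\alpha_kN$. Policies may be randomized and history-dependent. We write $R(\pi)$ for the liminf average reward per arm and $R^*_N$ for its optimal value. All our bounds hold for every initial state.

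*Counts and notation.* The row vectors $z_t$ and $n_t$ count the arms in each state and each state-action pair, and $x_t=z_t/N$. Define matrices $M_{(s,a),s'}=\mathbb 1\{s=s'\}$ and $\mathcal P_{(s,a),s'}=P(s,a,s')$. Then $n_tM=z_t$, and $z_{t+1}$ has conditional mean $n_t\mathcal P$. The *mass* of a vector is the sum of its entries, and $H\subset\mathbb R^{\mathbb S}$ is the subspace of mass zero. We write $|\cdot|$ for the sup norm. The letter $C$ denotes positive constants independent of $N$, which may change from line to line.

Let $\phi_i$, $i\in I$, be the linear forms
$$y\mapsto y(s,a)\qquad\text{and}\qquad y\mapsto\textstyle\sum_{s,a}y(s,a)\,(\alpha_k-c_k(s,a)).$$
An integer vector $n$ is *feasible* if $\phi_i(n)\ge0$ for all $i$. We call $i$ *tight* at $y$ if $\phi_i(y)=0$.

### A. LP relaxation and assumptions

The relaxation is
$$R^{\rm rel}=\max\{\,yr:\ y\mathcal P=yM,\ \ y\text{ has mass }1,\ \ \phi_i(y)\ge0\ \ \forall i\,\}.$$
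Let $G_N(\pi)=R^{\rm rel}-R(\pi)$ and $G_N=R^{\rm rel}-R^*_N$. The optimality gap of $\pi$ is $G_N(\pi)-G_N$. Let $\mathcal Y^*$ be the set of LP optima. Fix $y^*\in\mathcal Y^*$ and put $\mu^*=y^*M$.

**Assumption 1 (Positive transitions).** $|\mathbb S|\ge2$ and $P_{\min}=\min P(s,a,s')>0$.

**Assumption 2 (Non-degeneracy).** The forms $\phi_i$ tight at $y^*$, together with the forms $y\mapsto(yM)(s)$, are linearly independent.

**Assumption 3 (Local stability).** There is a linear map $J:H\to\mathbb R^{\mathbb S\times\mathbb A}$ such that $vJM=v$, $\phi_i(vJ)=0$ for all $i$ tight at $y^*$, and $v\mapsto vJ\mathcal P$ has spectral radius below $1$ on $H$.

Assumption 1 implies the aperiodic unichain condition of [1] and excludes transient states. Given this, Assumptions 2 and 3 are those of [1], with $J$ the restriction of their $C^+_{\mathbb S}$ to $H$.

Call a pair $(s,a)$ *free* if some LP optimum uses it. Call a budget *priced* if it is tight at every LP optimum. Let $\mathcal F$ and $\mathcal K$ be these two sets, and let $p=|\mathcal K|$. By strict complementarity, there is a dual optimum $(g,h,\lambda)$ with $R^{\rm rel}=g+\sum_k\lambda_k\alpha_k$, whose reduced costs
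$$\delta(s,a)=g+h(s)+\textstyle\sum_k\lambda_kc_k(s,a)-r(s,a)-(\mathcal Ph)(s,a)\ge0$$
vanish exactly on $\mathcal F$, and whose prices $\lambda_k\geq0$ are positive exactly on $\mathcal K$. The *loss* of a feasible $n$ of mass $N$ is
$$\ell(n)=n\delta+\textstyle\sum_k\lambda_k(\alpha_kN-nc_k)\ge0 .$$

Except in Theorem 4, we impose Assumptions 1–3 and $p\ge1$.

## III. Lattice-rounding policy

We first describe the swaps, then the policy that uses them.

### A. Swaps and their exponent

Let $\mathbf c(s,a)$ and $\boldsymbol\alpha$ in $\mathbb R^p$ collect the priced costs and levels. In each state choose a free *base action* $a_s$, taking $a_s=0$ when possible. Put $b(s)=\mathbf c(s,a_s)$.

There are $D=|\mathcal F|-|\mathbb S|$ other free pairs. Let $V$ be the $D\times p$ matrix with rows $\mathbf c(s,a)-b(s)$, indexed by these pairs. A vector $n$ supported on $\mathcal F$ is determined by $z=nM$ and its non-base entries $w\in\mathbb R^D$, and
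$$n\mathbf c=\textstyle\sum_sz(s)b(s)+wV.\tag{1}$$
The *swap group* is $\Gamma=\mathbb Z^DV\subset\mathbb R^p$.

**Definition 1.** For a subspace $W\subsetneq\mathbb R^p$, let $\Gamma_W$ be the image of $\Gamma$ in $\mathbb R^p/W$. Set
$$\kappa=\min_{W}\frac{\operatorname{rank}_{\mathbb Z}\Gamma_W}{p-\dim W},$$
and call the minimizers *critical*. The instance is

- *obstructed* if $\boldsymbol\alpha-b(s)\notin\Gamma+W$ for some state $s$ and critical $W$;
- *state-obstructed* if $b(s)-b(s')\notin\Gamma+W$ for some states $s,s'$ and critical $W$.

A state-obstructed instance is obstructed. With one priced budget, $\kappa$ is simply the dimension over $\mathbb Q$ of the span of the swap costs.

**Lemma 1.** *The matrix $V$ has rank $p$, $\dim\mathcal Y^*=D-p$, and $1\le\kappa\le D/p$. Moreover, $\kappa>1$ if and only if $\Gamma$ is dense in $\mathbb R^p$. Every critical $W$ is spanned by elements of $\Gamma$.*

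The proof is in Appendix A. The lemma shows that $\kappa=1$ when the LP optimum is unique or the costs are rational. It also shows that, for any fixed costs, the budget vectors of unobstructed instances lie in countably many hyperplanes.

### B. The policy

Choose a norm $\|\cdot\|$ on $H$ and $\gamma<1$ such that $\|vJ\mathcal P\|\le\gamma\|v\|$. The affine target of [1] is
$$y(x)=y^*+(x-\mu^*)J .$$
Choose $\eta>0$ so that $\phi_i(y(x))\ge\phi_i(y^*)/2$ for all $i$ whenever $\|x-\mu^*\|\le\eta$.

Any LP-feasible $\bar y$ has a positive marginal $\bar\mu=\bar y\mathcal P$. The subroutine $\mathrm{Align}(\bar y)$ computes $\chi(x_t)=\min_sx_t(s)/\bar\mu(s)\le1$. It gives each action $a\ne0$ to $\lfloor N\chi(x_t)\bar y(s,a)\rfloor$ arms in state $s$, and action $0$ to the rest. This allocation is feasible.

> **Policy $\pi_Q$, with radius $Q\ge|\mathbb A|$.** At each step $t$:
> 1. If $\|x_t-\mu^*\|\le\eta$, play a minimizer of $\ell(n)$ among feasible $n$ with $nM=z_t$ and $|n-Ny(x_t)|\le Q$.
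> 2. Otherwise, apply $\mathrm{Align}(y^*)$.

The floor rounding of [1] is always a candidate in step 1. The integer program has $|\mathbb S||\mathbb A|$ variables, whatever $N$ is. Below, $Q_0$ and $\theta_0$ are positive constants fixed in Lemma 4, and $N$ is large enough that $Q_0\le\theta_0N$.

## IV. Optimality gap

The first theorem holds for arbitrary real costs. Write $\alpha_{\min}=\min_k\alpha_k$.

**Theorem 1 (When $1/N$ is tight).**

*(a) For an absolute constant $C_0$, $\ \limsup_N NG_N(\pi_{Q_0})\le C_0\sqrt p\;r_{\max}/\alpha_{\min}$.*

*(b) If $\kappa>1$, then $G_N(\pi_{\theta_0N})=o(1/N)$.*

*(c) Let $\kappa=1$. If the instance is obstructed, then $\max\{G_N,G_{N+1}\}=\Theta(1/N)$. If it is state-obstructed, then $G_N=\Theta(1/N)$.*

Unlike the constant in [1], the one in (a) does not depend on $|\mathbb S|$, $|\mathbb A|$ or the stability margin.

Call the data $(c,\alpha)$ *algebraic* if all entries are algebraic numbers. Call them *generic* if they avoid a Lebesgue-null set, constructed in Appendix B, that depends only on $|\mathbb S|$, $|\mathbb A|$ and $K$. Neither notion restricts $P$ or $r$.

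**Theorem 2 (The exact exponent).** *Let the data be algebraic or generic. Then*
$$G_N(\pi_{\theta_0N})\le N^{-\kappa+o(1)} .$$
*If the instance is obstructed, then $\max\{G_N,G_{N+1}\}=N^{-\kappa+o(1)}$. If it is state-obstructed, then $G_N=N^{-\kappa+o(1)}$.*

*For generic data, $\kappa=1+(\dim\mathcal Y^*)/p$ and the instance is obstructed. It is state-obstructed whenever action $0$ fails to be free in some state.*

For example, suppose $r$ is a positive combination of the $K$ costs, and $y^*$ is positive and exhausts every budget. Then all pairs are free, and the generic exponent is $|\mathbb S|(|\mathbb A|-1)/K$.

The next theorem shows that the large radius is necessary. Say that a policy is *$(Q,L)$-smooth* if some $L$-Lipschitz map $\tilde y$ on the simplex, possibly depending on $N$, satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\big(|n_t-N\tilde y(x_t)|>Q\big)\le P_{\min}/2 .$$

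**Theorem 3 (The price of local linearity).** *Let the data be algebraic or generic, and let the instance be state-obstructed with $\kappa>1$. Fix $\sigma\in(0,1)$, and fix $L$ at least the Lipschitz constant of $y(\cdot)$. The smallest optimality gap $R^*_N-R(\pi)$ among $(N^\sigma,L)$-smooth policies is*
$$N^{-1-\sigma(\kappa-1)+o(1)} .$$
*The optimality gap of the two-set policy of [1] is $\Theta(1/N)$.*

We turn to exponential rates. For $y\in\mathcal Y^*$, let $\Lambda_y$ be the group of integer vectors on which every form tight at $y$ vanishes. Let $\mathcal L_y$ be its real span. Call $y$ *exact* if:

- **(E1)** $y\in\mathcal L_y$;
- **(E2)** $\Lambda_yM$ contains every integer vector of $H$;
- **(E3)** some linear map $J':H\to\mathcal L_y$ satisfies $vJ'M=v$, and $v\mapsto vJ'\mathcal P$ has spectral radius below $1$.

**Theorem 4 (Exponential or polynomial).** *Suppose only that Assumption 1 holds and that the data are algebraic. If no LP optimum is exact, then $G_N\ge N^{-C}/C$ for all $N$. Otherwise, there is an integer $q\ge1$ such that*
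$$G_N\le Ce^{-N/C}\ \text{ if }q\mid N,\qquad G_N\ge N^{-C}/C\ \text{ if }q\nmid N .$$

The following examples have two states and satisfy Assumptions 1–3, hence all assumptions of [1].

**Proposition 1.**

*(a) For every rational $\kappa_0\ge1$, some instance has $G_N=\Theta(N^{-\kappa_0})$.*

*(b) For every $K$ that is a power of two, some instance with $K$ budgets, $r_{\max}\le2$ and $\alpha_{\min}\ge1/4$ has $\limsup_NNG_N\ge\sqrt K/(8e)$.*

**Proposition 2.** *There are single-budget instances, differing only in a transition probability $\beta\in(1/2,1)$, for which*
$$G_N\le Ce^{-N/C}\ \ (\beta<\tfrac34),\qquad G_N=\Theta(N^{-3})\ \ (\beta=\tfrac34),\qquad G_N=N^{-2+o(1)}\ \ (\beta>\tfrac34).$$

*Remark.* The instances of Proposition 2 have $\kappa=2$ and are unobstructed. So the obstruction hypothesis in Theorem 2 cannot be dropped. For unobstructed instances without an exact optimum, we do not determine the exponent in general. We also do not treat kernels with zero entries.

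## V. Analysis

This section proves Theorems 1–3, deferring three lemmas to Appendices A and B. Appendix C proves Theorem 4, and Appendix D gives the examples.

### A. From gap to loss

**Lemma 2.** *Every policy satisfies $NG_N(\pi)=\limsup_T\frac1T\sum_{t<T}\mathbb E\,\ell(n_t)$.*

*Proof.* Expanding $\delta$ gives $\ell(n_t)=NR^{\rm rel}-n_tr+z_th-n_t\mathcal Ph$. The last two terms telescope in expectation. ∎

Let $\ell_0$ be the smallest positive value among the $\delta(s,a)$ and $\lambda_k$. For feasible $n$ of mass $N$,
$$\ell(n)<\ell_0\ \Longrightarrow\ n\text{ is supported on }\mathcal F\ \text{ and }\ |N\boldsymbol\alpha-n\mathbf c|\le\ell(n)/\ell_0.\tag{2}$$

We bound the loss through two functions of $Q\ge1$. In both, $m$ ranges over $\mathbb Z^D$:
$$\rho(Q)=\sup_{w\in\mathbb R^D}\ \min_{|m-w|\le Q}|(m-w)V|,\qquad \psi_{u,W}(Q)=\min_{|m|\le Q}\operatorname{dist}(u-mV,\,W).$$

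### B. Upper bound

**Lemma 3 (Confinement).** *Suppose Assumption 1 holds. Let $\bar y$ be LP-feasible with marginal $\bar\mu$. Fix a norm on $H$ and radii $0<\eta'<\eta$. Suppose a policy applies $\mathrm{Align}(\bar y)$ when $\|x_t-\bar\mu\|>\eta$, and otherwise ensures $\|n_t\mathcal P/N-\bar\mu\|\le\eta'$. Then the long-run expected fraction of steps with $\|x_t-\bar\mu\|>\eta$ is at most $Ce^{-N/C}$.*

**Lemma 4 (Rounding).** *There are $Q_0,\theta_0,\theta_1>0$ with $\theta_1Q_0\geq1$ such that, for $Q_0\le Q\le\theta_0N$, the vector $n$ chosen in step 1 of $\pi_Q$ satisfies*
$$\ell(n)\le2\|\lambda\|_1\,\rho(\theta_1Q),\qquad\|n\mathcal P/N-\mu^*\|\le\tfrac{1+\gamma}2\,\eta .$$

The loss is always $O(N)$. Hence Lemmas 2–4 give
$$G_N(\pi_Q)\le\frac{2\|\lambda\|_1\,\rho(\theta_1Q)}N+Ce^{-N/C}\qquad(Q_0\le Q\le\theta_0N).\tag{3}$$

### C. Lower bound

**Lemma 5 (One arm suffices).** *Suppose Assumption 1 holds, and fix $s\ne s'$. If no two elements of a set $\mathcal Z$ differ by $e_s-e_{s'}$, then every policy has $\mathbb P(z_t\notin\mathcal Z)\ge P_{\min}$ for $t\ge1$.*

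*Proof.* Condition on the history through the actions at time $t-1$, and on the time-$t$ states of arms $2,\dots,N$. Arm 1 moves to each of $s$ and $s'$ with probability at least $P_{\min}$. At most one of these two outcomes puts $z_t$ in $\mathcal Z$. ∎

**Lemma 6.** *Let $W$ be a subspace of $\mathbb R^p$.*

*(a) For $u=b(s)-b(s')$ with $s\neq s'$, every $(Q,L)$-smooth policy satisfies*
$$NG_N(\pi)\ge\min\{1,\psi_{u,W}(2Q+L)\}/C .$$

*(b) If $b(s)-b(s')\in\Gamma+W$ for all $s,s'$, then for $u=\boldsymbol\alpha-b(s)$,*
$$N\max\{G_N,G_{N+1}\}\ge\min\{1,\psi_{u,W}(CN)\}/C .$$

*Proof.* (a) Put $\psi=\psi_{u,W}(2Q+L)$ and $\varepsilon=\ell_0\min\{1,\psi/2\}$. Let $\mathcal Z$ consist of the count vectors $z$ of mass $N$ that admit a feasible $n$ with $nM=z$, $\ell(n)<\varepsilon$ and $|n-N\tilde y(z/N)|\le Q$.

Suppose $z$ and $z+e_s-e_{s'}$ both lie in $\mathcal Z$, with witnesses $n$ and $n'$. Then $|n'-n|\le2Q+L$. By (1) and (2), $(n'-n)\mathbf c=u-mV$ for an integer $m$ with $|m|\le2Q+L$, and this vector has norm below $2\varepsilon/\ell_0\le\psi$. This contradicts the definition of $\psi$.

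Lemma 5 and smoothness now show that $\ell(n_t)\ge\varepsilon$ on a long-run fraction at least $P_{\min}/2$ of the steps. Apply Lemma 2.

(b) By Lemma 2, there are feasible $n,n'$ of masses $N,N+1$ with $\ell(n)\le NG_N$ and $\ell(n')\le(N+1)G_{N+1}$. We may assume both losses are below $\ell_0$. Let $z,z'$ be their marginals. By (1), their vectors of unspent priced budget differ by
$$u-\textstyle\sum_{s'}(z'-z)(s')\,\big(b(s')-b(s)\big)-mV,\qquad|m|\le N+1 .$$
Modulo $W$, this equals $u-m'V$ for an integer $m'$ with $|m'|\le CN$. By (2), its norm is at most $(\ell(n)+\ell(n'))/\ell_0$. ∎

### D. Arithmetic estimates

**Lemma 7.** *We have $\rho(1)=O(\sqrt p)$ with an absolute constant, and $\rho(Q)\to0$ if $\kappa>1$. For algebraic or generic data, $\rho(Q)\le Q^{1-\kappa+o(1)}$.*

*Now let $W$ be critical, and let $u\notin\Gamma+W$ be of the form $\boldsymbol\alpha-b(s)$ or $b(s)-b(s')$. If $\kappa=1$, then $\inf_Q\psi_{u,W}(Q)>0$. For algebraic or generic data, $\psi_{u,W}(Q)\ge Q^{1-\kappa-o(1)}$.*

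### E. Proof of Theorems 1–3

At a state $s$ minimizing $h$, the inequality $\delta(s,0)\ge0$ gives $g\ge-r_{\max}$. Hence $\|\lambda\|_1\le2r_{\max}/\alpha_{\min}$. Since $\rho$ is non-increasing, (3) and Lemma 7 give all upper bounds in Theorems 1 and 2.

Every policy is $(N,0)$-smooth, with $\tilde y=0$. For a state-obstructed instance, the lower bounds therefore follow from Lemmas 6(a) and 7. If the instance is obstructed but not state-obstructed, Lemma 6(b) applies instead. The last paragraph of Theorem 2 is proved in Appendix B.

For Theorem 3, Lemmas 3 and 4 show that $\pi_{N^\sigma}$ is $(N^\sigma,L)$-smooth for large $N$. So (3) and Lemmas 6(a) and 7 show that the best LP gap in this class is $N^{-1-\sigma(\kappa-1)+o(1)}$. Subtracting $G_N\le N^{-\kappa+o(1)}$ does not change the exponent.

The two-set policy floor-rounds $Ny(x_t)$ in a fixed neighborhood of $\mu^*$. Its long-run mean distance from $\mu^*$ is $O(N^{-1/2})$ by [1, Lemma 2]. It is thus $(|\mathbb A|,L)$-smooth for large $N$, and Lemma 6(a) makes its LP gap $\Omega(1/N)$. That gap is $O(1/N)$ by [1, Theorem 1], and $G_N=o(1/N)$. ∎

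## Appendix A. Lemmas on swaps and subroutines

### A. Proof of Lemma 1

If $V$ had rank below $p$, a nontrivial combination of the priced costs would depend only on the state on $\mathcal F$. Since $\mathcal F$ contains the support of $y^*$, this contradicts Assumption 2.

Some optimum $y^\circ$ is positive on $\mathcal F$ and slack in every unpriced budget. So the directions of $\mathcal Y^*$ are the vectors $\xi$ of mass zero, supported on $\mathcal F$, with $\xi\mathbf c=0$ and $\xi\mathcal P=\xi M$. Write $\xi=vJ+\xi'$ with $v=\xi M$. By (1), the conditions $\xi'M=0$ and $\xi'\mathbf c=0$ leave $D-p$ dimensions for $\xi'$. Flow balance reads $v-vJ\mathcal P=\xi'\mathcal P$, which has exactly one solution $v\in H$ by Assumption 3. Thus $\dim\mathcal Y^*=D-p$.

Each $\Gamma_W$ spans $\mathbb R^p/W$, so $\kappa\ge1$. Taking $W=0$ gives $\kappa\le D/p$. If $W$ has ratio $1$, then $\Gamma_W$ is a lattice, so $\Gamma+W$ is a proper closed subgroup. Conversely, if $\Gamma$ is not dense, Kronecker's theorem gives a nonzero linear form that is integer-valued on $\Gamma$. Its kernel has ratio $1$.

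Finally, replacing $W$ by the span of $\Gamma\cap W$ preserves the numerator in Definition 1. A critical $W$ must therefore equal that span. ∎

### B. Proof of Lemma 3

The function $f=1-\chi$ is Lipschitz with values in $[0,1]$. Since $x-\bar\mu=(x-\chi\bar\mu)-(1-\chi)\bar\mu$, we have $\|x-\bar\mu\|_1\le2f(x)$. So $f\ge f_0>0$ outside the ball of radius $\eta$.

Under Align, $n/N$ is within $O(1/N)$ of $\chi\bar y$ plus a nonnegative vector of mass $1-\chi$. Hence, entrywise,
$$n\mathcal P/N\ge\big(\chi+(1-\chi)P_{\min}\big)\bar\mu-O(1/N).$$
The transition noise has mean size $O(N^{-1/2})$. So the conditional mean of $f(x_{t+1})$ is at most $(1-P_{\min})f(x_t)+O(N^{-1/2})$.

Consider the Lyapunov function $f(x)\mathbb 1\{\|x-\bar\mu\|>\eta\}$. Outside the ball, its drift is at most $-P_{\min}f_0/2$ for large $N$. Inside, its drift is at most the exit probability, which is at most $Ce^{-N/C}$ by Hoeffding's inequality. The time-averaged drift tends to zero, which gives the claim. ∎

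### C. Proof of Lemma 4

By (1) and the definition of $\rho$, we have the following rounding step.

> **(R)** Let $n^0$ be a real vector supported on $\mathcal F$ with integer marginal, and let $Q'\ge1$. Some integer vector $n$, supported on $\mathcal F$ and with the same marginal, satisfies $|n-n^0|\le DQ'$ and $|(n-n^0)\mathbf c|\le\rho(Q')$.

Let $d=y^\circ-y(y^\circ M)$, with $y^\circ$ as above. This vector is supported on $\mathcal F$, with $dM=0$ and $d\mathbf c=0$. If $i$ is tight at $y^*$ but not at $y^\circ$, then $\phi_i(d)=\phi_i(y^\circ)>0$. Since $V$ has rank $p$, there is also a vector $d'$ supported on $\mathcal F$ with $d'M=0$ and $d'\mathbf c=(-1,\dots,-1)$.

Put $\varepsilon=\rho(\theta_1Q)\le\rho(1)$. Apply (R) with $Q'=\theta_1Q$ to
$$n^0=Ny(x_t)+\theta_2Qd+\varepsilon d' .$$
The result $n$ vanishes off $\mathcal F$ and leaves between $0$ and $2\varepsilon$ of each priced budget unspent. So $\ell(n)\le2\|\lambda\|_1\varepsilon$. It remains to check that $n$ is a candidate in step 1.

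Choose $\theta_2>0$ with $\theta_2|d|\le1/2$. Then take $\theta_1$ small and $Q_0$ large, so that $|n-Ny(x_t)|\le Q$ and
$$\phi_i(n)\ge\theta_2Q\,\phi_i(d)-C(\theta_1Q+1)\ge0$$
for every $i$ tight at $y^*$ but not at $y^\circ$. For $i$ slack at $y^*$, we have $\phi_i(n)\ge N\phi_i(y^*)/2-CQ\ge0$ once $\theta_0$ is small.

Lastly, every candidate satisfies $\|n\mathcal P/N-\mu^*\|\le\gamma\eta+CQ/N$. Decreasing $\theta_0$ gives the second claim. ∎

## Appendix B. Proof of Lemma 7

We use three published results.

- **Discrepancy** [13], [14]. If $V$ has $p$ columns and entries in $[-1,1]$, then each $w\in[0,1]^D$ admits $m\in\{0,1\}^D$ with $|(m-w)V|=O(\sqrt p)$, with an absolute constant.
- **Transference** [15]. For a full lattice in a $D$-dimensional Euclidean space, the covering radius times the length of a shortest nonzero dual vector is at most $D$.
- **Subspace theorem** [16]. Let $L_0,\dots,L_D$ be independent linear forms on $\mathbb R^{D+1}$ with real algebraic coefficients, and let $\varepsilon>0$. The nonzero integer solutions of $\prod_i|L_i(x)|\le|x|^{-\varepsilon}$ lie in finitely many proper rational subspaces.

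### A. Arbitrary data

The discrepancy bound gives $\rho(1)=O(\sqrt p)$. If $\kappa>1$, then $\Gamma$ is dense. For each $\varepsilon>0$, finitely many of its elements approximate every point of the compact set $[0,1]^DV$ to within $\varepsilon$. Reducing $w$ modulo $\mathbb Z^D$ shows that $\rho(Q)\to0$.

If $\kappa=1$, then $\Gamma+W$ is closed, so $\inf_Q\psi_{u,W}(Q)>0$. This proves the whole lemma when $\kappa=1$.

For $\kappa>1$, let $E=\{vV^\top:v\in\mathbb R^p\}$. We claim that the bound on $\rho$ follows if, for every $\varepsilon>0$,
$$\operatorname{dist}(m,E)\ge|m|^{-1/(\kappa-1)-\varepsilon}/C_\varepsilon\qquad\text{for all }m\in\mathbb Z^D\setminus\{0\}.\tag{4}$$

For $0<\omega\le1$, give $\mathbb R^D$ the Euclidean norm $(\|w\|_2^2/Q^2+\|wV\|_2^2/\omega^2)^{1/2}$. The dual norm of $m$ is
$$\min_v\big(Q^2\|m-vV^\top\|_2^2+\omega^2\|v\|_2^2\big)^{1/2}.$$
If a nonzero integer $m$ has dual norm at most $D$, then $\operatorname{dist}(m,E)\le D/Q$ and $|m|\le C/\omega$. Take $\omega=Q^{1-\kappa+\varepsilon'}$ with $0<\varepsilon'<\kappa-1$. For small $\varepsilon$ and large $Q$, these two bounds contradict (4). By transference, $\mathbb Z^D$ then has covering radius at most $1$, so $\rho(Q)\le\omega$.

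If (4) holds with $\varepsilon=0$, the same argument gives $\rho(Q)=O(Q^{1-\kappa})$.

### B. Algebraic data

**Lemma 8.** *Let the matrix $A$, with $D$ rows, and the vector $u$ have real algebraic entries. Let $\tau\geq0$. Suppose $\dim T\le(1+\tau)\dim(TA)$ for every rational subspace $T\subseteq\mathbb R^D$ with $TA\ne0$. Then, for each $\varepsilon>0$,*
$$|u-mA|\ge(1+|m|)^{-\tau-\varepsilon}/C_\varepsilon\qquad\text{for all }m\in\mathbb Z^D\text{ with }mA\ne u .$$

*Proof.* We induct on $D$. The case $A=0$, which includes $D=0$, is trivial. Otherwise let $j=\operatorname{rank}A$, so that $D-j\le\tau j$. Choose $j$ independent columns of $A$, and $D-j$ coordinates that complete them to a basis of linear forms.

Apply the subspace theorem in the variables $(x_0,x)$. The forms are $x_0$, the $j$ chosen entries of $xA-x_0u$, and the chosen coordinates of $x$. If $m\ne0$ and $|u-mA|\le|m|^{-\tau-\varepsilon}$, their product at $(1,m)$ is at most
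$$|m|^{-j(\tau+\varepsilon)+D-j}\le|m|^{-\varepsilon}.$$
So all such $m$ lie in finitely many sets $m_0+\mathbb Z^{D'}B$, where $D'<D$ and $B$ is an integer matrix with independent rows. The matrix $BA$ inherits the hypothesis. Apply the induction to $BA$ and $u-m_0A$ on each of these sets. ∎

*The bound on $\psi$.* By Lemma 1, the quotient map $\mathbb R^p\to\mathbb R^p/W$ can be written with an algebraic matrix. Let the rows of $A$ be a $\mathbb Z$-basis of $\Gamma_W$. In this basis, the image of $mV$ has coordinates $O(|m|)$.

For any subspace $U\subseteq\mathbb R^p/W$, the image of $\Gamma_W$ modulo $U$ has rank at least $\kappa\operatorname{codim}U$, by the definition of $\kappa$. Since $W$ is critical, it follows that $\operatorname{rank}(\Gamma_W\cap U)\le\kappa\dim U$. Taking $U=TA$ gives $\dim T\le\kappa\dim(TA)$ for rational $T$. Lemma 8, applied to the image of $u$ with $\tau=\kappa-1$, gives the bound.

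*Proof of (4).* Let $T\subseteq\mathbb R^D$ be rational, and let $Y=\{v:vV^\top\in T\}$. Then $\dim Y=\dim(T\cap E)$. Every integer $m\perp T$ has $mV\in Y^\perp$, so the image of $\Gamma$ modulo $Y^\perp$ has rank at most $\dim T$. Therefore
$$\kappa\dim(T\cap E)\le\dim T .$$
As $\kappa>1$, taking $T$ to be a line shows that $E$ contains no nonzero integer vector. Now let $A$ be an algebraic matrix with left kernel $E$. The display gives $\dim(TA)\ge(1-1/\kappa)\dim T$. Lemma 8 with $u=0$ and $\tau=1/(\kappa-1)$ yields (4).

### C. Generic data

There are finitely many choices of $\mathcal F$, $\mathcal K$ and base actions, so it suffices to exclude a null set for each. The linear map sending $(c,\alpha)$ to $V$, $\boldsymbol\alpha$ and the vectors $b(s)$ with $a_s\ne0$ is onto. We may therefore treat these as independent Lebesgue variables.

For almost every $V$, the product $BV$ has independent rows whenever the integer matrix $B$ consists of at most $p$ independent rows. Then $\Gamma$ has rank $D$, and $\operatorname{rank}(\Gamma\cap W)\le\dim W$ for proper $W$. Hence
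$$\kappa=D/p=1+(\dim\mathcal Y^*)/p .$$
The subspace $W=0$ is critical, and it is the only critical one if $D>p$.

Suppose $D>p$. For almost every $V$ we can write $E=\{(v,v\Theta):v\in\mathbb R^p\}$, and null sets of $\Theta$ correspond to null sets of $V$. Let $\Theta$ be uniform on a unit cube and let $v\neq0$ be an integer vector. Then $v\Theta$ is uniform modulo $\mathbb Z^{D-p}$. It lies within $|v|^{-p/(D-p)-\varepsilon}$ of an integer vector with probability $O(|v|^{-p-\varepsilon})$, and almost surely it is not an integer vector. These probabilities are summable, so Borel–Cantelli gives (4).

Next fix $V$ and a bounded set of vectors $u$. Only $O(Q^{D-p})$ integer vectors $m$ with $|m|\le Q$ have $mV$ within distance $1$ of that set, because $D-p$ suitable coordinates leave $O(1)$ choices for the others. So the set of $u$ with $\psi_{u,0}(Q)<Q^{1-D/p-\varepsilon}$ has measure $O(Q^{-p\varepsilon})$. Borel–Cantelli along powers of two, with the monotonicity of $\psi$, gives the bound for almost every $u$.

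By Fubini, this applies to each $\boldsymbol\alpha-b(s)$, and to each $b(s)-b(s')$ with $s\neq s'$ unless both base actions are $0$. For any $D\geq p$, these vectors also avoid the countable set $\Gamma$ almost surely. This proves Lemma 7 and the last paragraph of Theorem 2. ∎

## Appendix C. Proof of Theorem 4

### A. An exact optimum suffices

Let $y$ be exact, with marginal $\mu$. The masses of vectors in $\Lambda_y$ form a group $q_y\mathbb Z$, and $q_y\ge1$ by (E1). Let $q_y\mid N$. By (E2), each count vector $z$ of mass $N$ is the marginal of some $n^0\in\Lambda_y$.

The target $Ny+(z-N\mu)J'$ differs from $n^0$ by an element of $\mathcal L_y\cap\ker M$. This is a rational subspace in which $\Lambda_y\cap\ker M$ is a full lattice. So some $n\in\Lambda_y$ with marginal $z$ lies within $O(1)$ of the target.

Choose a norm in which $J'\mathcal P$ contracts. For $z/N$ in a small ball around $\mu$ and large $N$, the forms slack at $y$ are positive at $n$. Thus $n$ is feasible, and $\ell(n)=0$ by complementary slackness. Play $n$ inside the ball and $\mathrm{Align}(y)$ outside. Lemmas 2 and 3 give $G_N\le Ce^{-N/C}$.

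### B. Necessity

For each $N$, fix an optimal stationary policy. Its chain is irreducible by Assumption 1. Let $n$ be its state-action count in steady state, so that $\mathbb E\,\ell(n)=NG_N$.

For $I'\subseteq I$, let $\Lambda(I')$ be the group of integer vectors annihilated by all $\phi_i$ with $i\in I'$. Put $f(I')=\mathbb P(n\notin\Lambda(I'))$. Call $I'$ *forced* if there is a $C$ such that $f(I')\le CN^CG_N$ for all $N$.

After multiplication by a fixed integer, $\phi_i(n)$ is an algebraic integer in a fixed number field, with all conjugates $O(N)$. If it is nonzero, its norm has modulus at least $1$, so $\phi_i(n)\ge N^{-C}/C$. Hence
$$\mathbb P(\phi_i(n)\ne0)\le CN^C\,\mathbb E\,\phi_i(n).\tag{5}$$
It follows that the set $I_0$ of inequalities with positive dual multiplier is forced.

Let $I^*\supseteq I_0$ be a maximal forced set. Write $\Lambda=\Lambda(I^*)$, $\mathcal L=\operatorname{span}\Lambda$ and $f=f(I^*)$. Any polynomial lower bound on $f$ gives one on $G_N$. We examine (E1)–(E3) in turn.

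*Step 1: (E1).* The vector $\hat y=\mathbb E[n]/N$ is LP-feasible and within distance $f$ of $\mathcal L$. Let $Y$ be the set of LP-feasible points in $\mathcal L$. If $Y$ is empty, compactness gives $f\ge1/C$ for all $N$.

Otherwise we use Hoffman's bound [17]: the distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation. It gives $\operatorname{dist}(\hat y,Y)\le Cf$. If $\phi_i$ vanishes on $Y$, then $\mathbb E\,\phi_i(n)\le CNf$. By (5) and maximality, $i\in I^*$.

So a point $\bar y$ in the relative interior of $Y$ has tight set exactly $I^*$. It is optimal because $I^*\supseteq I_0$. Thus $\Lambda_{\bar y}=\Lambda$, and $\bar y$ satisfies (E1).

*Step 2: (E2).* If (E2) fails for $\bar y$, the group $\Lambda M$ misses some $e_s-e_{s'}$. Lemma 5 with $\mathcal Z=\Lambda M$ gives $f\ge P_{\min}$.

*Step 3: (E3).* Suppose (E2) holds and (E3) fails. Choose a linear $J_0:H\to\mathcal L$ with $vJ_0M=v$. No linear feedback stabilizes the system $v\mapsto vJ_0\mathcal P+d\,\mathcal P$ on $H$ with inputs $d\in\mathcal L\cap\ker M$. By Hautus's criterion [18], it has an uncontrollable mode of modulus at least $1$. That is, there are a non-constant column vector $w\in\mathbb C^{\mathbb S}$ and a number $\zeta$ with $|\zeta|\ge1$ such that
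$$d\,\mathcal Pw=\zeta\,dMw\qquad\text{for all }d\in\mathcal L\text{ of mass }0 .$$

Put $\xi_t=(z_t-N\bar yM)w$. When $n_t\in\Lambda$, taking $d=n_t-N\bar y$ shows that $\xi_{t+1}$ has conditional mean $\zeta\xi_t$. Its conditional variance is always at least $N/C$, because $w$ is non-constant and $P_{\min}>0$. Also $|\xi_t|\le CN$. In steady state,
$$0=\mathbb E|\xi_{t+1}|^2-\mathbb E|\xi_t|^2\ge N/C-CN^2f,\tag{6}$$
so $f\ge1/(CN)$.

*Conclusion.* Unless $\bar y$ exists and is exact, $G_N\ge N^{-C}/C$ for all $N$. This proves the first claim. If some optimum is exact, Part A rules out such a bound, so $\bar y$ is exact. Take $q=q_{\bar y}$. Part A covers $q\mid N$. If $q\nmid N$, then $\Lambda$ has no vector of mass $N$, so $f=1$. ∎

## Appendix D. Examples

In all examples, $\mathbb S=\{1,2\}$, $r(s,0)=0$, and $r(s,a)=1+\frac1K\sum_kc_k(s,a)$ for $a\ne0$. We exhibit an LP-feasible $y^*$ that exhausts every budget and is positive exactly on the pairs with $a\ne0$.

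The dual solution $g=1$, $h=0$, $\lambda_k=1/K$ is then strictly complementary to $y^*$, with $\delta(s,0)=1$. So $y^*$ is optimal, all budgets are priced, and the free pairs are those with $a\neq0$. Assumption 2 reduces to $\operatorname{rank}V=K$. The nonzero actions in state 2 will be identical. They add zero rows to $V$, which affect none of $\Gamma$, $\rho$ and $\psi$.

### A. Proof of Proposition 1

Let $V$ be a $D\times p$ matrix of rank $p$ with rows $V_j$, and let $u\in\mathbb R^p$. Suppose all their entries lie in $[-\frac14,\frac14]$. Take $K=p$, $\mathbb A=\{0,\dots,D+1\}$, $P\equiv\frac12$, and
$$\mathbf c(1,1)=\tfrac12\mathbf 1,\qquad\mathbf c(1,1+j)=\tfrac12\mathbf 1+V_j,\qquad\mathbf c(2,a)=\tfrac12\mathbf 1+u\quad(a\ne0).$$
Choose any $y^*$ with the stated support and marginal $(\frac12,\frac12)$, and set $\boldsymbol\alpha=y^*\mathbf c$. Assumption 3 holds because $\mathcal P$ annihilates vectors of mass zero.

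(a) Write $\kappa_0=D/p$. Take a totally real number field of degree $D$, with embeddings $\sigma_1,\dots,\sigma_D$ and integral basis $\omega_1,\dots,\omega_D$. For a small rational $t>0$, put $V_{jk}=t\sigma_k(\omega_j)$ for $k\le p$, and $u=V_1/2$.

If $|m|\le Q$, the vector $2(u-mV)/t$ lists $p$ conjugates of the nonzero algebraic integer $\omega_1-2\sum_jm_j\omega_j$. Its other $D-p$ conjugates are $O(Q)$, and the product of all conjugates has modulus at least $1$. So $\psi_{u,0}(Q)\ge Q^{1-\kappa_0}/C$. Lemma 6(a) gives $G_N=\Omega(N^{-\kappa_0})$.

For the upper bound, Theorem 1(a) covers $D=p$, so let $D>p$. Given a nonzero integer vector $m$, let $\vartheta$ be the field element with $\operatorname{Tr}(\vartheta\omega_j)=m_j$ for all $j$. Then
$$m=\textstyle\sum_{k=1}^D\sigma_k(\vartheta)\,\big(\sigma_k(\omega_j)\big)_j .$$
The $D$ vectors on the right are independent, and the first $p$ span $E$. Hence $|\sigma_k(\vartheta)|\le C|m|$ for $k\le p$, and $|\sigma_k(\vartheta)|\le C\operatorname{dist}(m,E)$ for $k>p$. The norm of $\vartheta$ is a nonzero rational with bounded denominator, so
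$$|m|^p\operatorname{dist}(m,E)^{D-p}\ge1/C .$$
This is (4) with $\kappa_0$ in place of $\kappa$ and $\varepsilon=0$. Thus $\rho(Q)=O(Q^{1-\kappa_0})$, and (3) gives $G_N=O(N^{-\kappa_0})$.

(b) Let $4V$ be a $K\times K$ Hadamard matrix with first row $\mathbf 1$, and let $u=0$. Every cost vector then lies in the lattice $\Gamma$, which has determinant $(\sqrt K/4)^K$.

An $\ell_1$-ball of radius $R=K^{3/2}/(8e)$ has volume $(2R)^K/K!<(\sqrt K/4)^K$. So the points at $\ell_1$-distance greater than $R$ from $\Gamma$ form a nonempty open set.

Choose $y^*$ so that $1$ and the numbers $y^*(1,1+j)$, $j\in[K]$, are rationally independent. By Kronecker's theorem, $N\boldsymbol\alpha$ lies in that open set for infinitely many $N$. For these $N$, every feasible $n$ has
$$\ell(n)\ge\|N\boldsymbol\alpha-n\mathbf c\|_1/K\ge\sqrt K/(8e).$$
Apply Lemma 2. ∎

### B. Proof of Proposition 2

Take $K=1$, $\alpha=\frac12$ and $\mathbb A=\{0,\dots,4\}$. In state 1, actions $1,2,3,4$ cost $\frac12,\ \frac34,\ \frac14,\ \frac12-\frac{\sqrt2}4$. In state 2, each nonzero action costs $\frac12+\frac{\sqrt2}4$. An arm moves to state 2 with probability $\beta$ if $s=1$ and $a\le3$, and with probability $1-\beta$ otherwise.

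Put $\nu=\beta/(4\beta-1)<\frac12$. Let $y^*(1,4)=\nu$, let $y^*(1,a)=(1-2\nu)/3$ for $a=1,2,3$, and let $y^*(2,a)=\nu/4$ for $a\ne0$. This vector is stationary and spends exactly $\frac12$. The map
$$(e_2-e_1)J=e_{(2,1)}+\sqrt2\,e_{(1,3)}-(1+\sqrt2)\,e_{(1,1)}$$
preserves cost, and $J\mathcal P$ has eigenvalue $1-2\beta$. So Assumption 3 holds for every $\beta\in(\frac12,1)$.

Since $\sqrt2$ is badly approximable, $\rho(Q)=O(1/Q)$. Thus $G_N=O(N^{-2})$ by (3).

If no arm takes action $0$, then
$$4\ell(n)=\big(n(1,3)-n(1,2)\big)+\sqrt2\,\big(n(1,4)-z(2)\big).$$
Hence every nonzero loss is $\Omega(1/N)$. Zero loss forces two equations: $n(1,2)=n(1,3)$ and $n(1,4)=z(2)$. Put $\xi_t=z_t(2)-\nu N$. On a zero-loss step, $\xi_{t+1}$ has conditional mean $\zeta\xi_t$, where $\zeta=2(1-2\beta)$.

*Case $\beta<\frac34$.* Here $|\zeta|<1$. The optimum $y^*$ is exact with $q_{y^*}=1$, using $(e_2-e_1)J'=e_{(2,1)}+e_{(1,4)}-2e_{(1,1)}$. Appendix C-A gives the exponential bound.

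*Case $\beta=\frac34$.* Here $\zeta=-1$. By (6), an optimal policy incurs nonzero loss on an $\Omega(1/N)$ fraction of steps. So $G_N=\Omega(N^{-3})$.

For the upper bound, fix a small $\eta>0$ and use the following policy.

1. If $|\xi_t|\le\eta N/2$, play the zero-loss allocation $n(1,4)=n(2,1)=z_t(2)$, $n(1,1)=N-2z_t(2)$.
2. If $\eta N/2<|\xi_t|\le\eta N$, *reset*. Put $Q'=\eta N/(4D)$. Take a real $n^0$ supported on $\mathcal F$ and within $O(\eta N)$ of $Ny^*$, with marginal $z_t$ and $n^0(1,4)=2\nu N-z_t(2)$. Adjust actions 2 and 3 in state 1 so that its unspent budget is $\rho(Q')$. Round by (R). The result is feasible, has loss $O(1/N)$, and gives $\xi_{t+1}$ a conditional mean of size at most $\eta N/4$.
3. Otherwise, apply $\mathrm{Align}(y^*)$.

By Lemma 3, the third case has exponentially small frequency. The drift of $\xi_t^2$ is at most $N$ in the first case, at most $N-3\eta^2N^2/16$ in the second, and at most $N^2$ in the third. So resets have frequency $O(1/N)$, and Lemma 2 gives $G_N=O(N^{-3})$.

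*Case $\beta>\frac34$.* Here $|\zeta|>1$. Fix any policy and condition on its history up to an arbitrary time, relabeled $0$. Let $\varepsilon_t$ be $\xi_{t+1}$ minus its conditional mean given the history and actions at time $t$. Set
$$T=\lceil\log N/\log|\zeta|\rceil,\qquad Z=\xi_0+\textstyle\sum_{t<T}\zeta^{-t-1}\varepsilon_t .$$
If steps $0,\dots,T-1$ all have zero loss, then $\xi_T=\zeta^TZ$, so $|Z|\le1$.

On the other hand, the $\varepsilon_t$ are martingale differences with variance $\beta(1-\beta)N$ and fourth moment $O(N^2)$. Thus $\mathbb EZ^2\ge\xi_0^2+N/C$, and Minkowski's inequality gives $\mathbb EZ^4\le C(\xi_0^2+N)^2$. By the Paley–Zygmund inequality, $\mathbb P(|Z|>1)\ge1/C$ for large $N$.

Every block of $T$ steps therefore has expected loss $\Omega(1/N)$. Hence $G_N=\Omega(1/(N^2\log N))$, which with $G_N=O(N^{-2})$ completes the proof. ∎
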